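# Decks of Graphical Models and the Coarsest Lifting Partition for Exact Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Bui, Huynh and Riedel showed that the exact variational problem of a model with tied parameters needs only one variable per orbit of its lifting group. We replace orbits by *decks*. The deck of a feature lists, up to isomorphism, the models left after conditioning on that feature and on a set $U$ of context variables. For every exponential family with $q$ states per variable, equality of decks gives a lifting partition at least as coarse as the orbit partition, computable in time $q^{|U|}$ times a quasipolynomial. For models with freely parameterized tables, it is the coarsest lifting partition as soon as $U$ contains every sort with more than $q$ variables. This threshold is sharp. At bounded arity, with sorts of size at most $b$, the coarsest partition is computable in polynomial time if $b\le q$, while deciding whether two features share a cell is $\mathsf{C_=P}$-complete if $b>q$. The gain over orbits is unbounded: there are binary pairwise models with no nontrivial automorphism for which three context variables reduce the exact problem to constant dimension.

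## 1 Introduction

Lifted inference saves work by identifying marginals that are known in advance to coincide. Bui, Huynh and Riedel [4] made this precise through *lifting partitions*, which are partitions of the features along which the variational variables can be merged without loss. Their main theorem [4, Theorem 4] says that the orbits of the *lifting group* form such a partition for exact marginal inference. It leaves open whether a coarser partition exists and how one could be found.

Later improvements concern relaxations and explicit convex programs. Orbits lift convex entropy approximations [5]. Colour refinement and its higher-dimensional versions lift linear programs and MAP relaxations [9, 14], with recent extensions to reflection symmetries [16] and empirical risk minimization [18]. Jordan algebras give reductions of conic programs that are optimal under certain invariance conditions [15]. For the exact problem, orbits have remained the standard, and they sit at the top of the hierarchy of liftings in [13].

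In this work, we determine the coarsest lifting partition of the exact problem for a fixed number of states. The closest idea is the *contextual symmetry* of Anand et al. [1], who condition on some variables and use automorphisms of the reduced model to accelerate sampling. They ask how to choose these variables, and how to ensure that a larger context never hurts. For lifting partitions, both questions can be answered by comparing entire collections of reduced models, so that one context may be matched with another.

The paper has three parts. The first defines decks and proves that they give lifting partitions, which start at least as coarse as the orbits and grow coarser with the context (Theorems 1 and 2). The second proves our main result: for table models, conditioning on the sorts with more than $q$ variables already yields every equality between expectations (Theorem 3). The third shows that this threshold is sharp, that the gain over orbits is unbounded, and that the complexity of the problem jumps at the same threshold (Theorems 4–6).

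Two older ideas enter the proofs. Recovering a structure from its injective labellings goes back to Lovász [11]; see also [12, Lemma 5.1]. The twisted pairs of Section 6 adapt the construction of Cai, Fürer and Immerman [6]. Non-isomorphic graphs with equal partition functions for two and three states appear in [2, 12].

## 2 Background on Exponential Families and Lifting Partitions

We use the notation of [4]. The variables are indexed by $\mathcal V$ and take values in $\mathcal X=\{0,\dots,q-1\}$, with $q\ge2$. The family is
$$\mathcal F(x\mid\theta)=\exp\big(\langle\Phi(x),\theta\rangle-A(\theta)\big),\qquad \Phi=(\phi_1,\dots,\phi_m).$$
The *scope* $S_i$ is the set of variables on which $\phi_i$ depends. We write $\mathbf m(\theta)=\mathbb E_\theta\Phi$, $\mathcal M=\operatorname{conv}\Phi(\mathcal X^{\mathcal V})$, and $A^*$ for the convex conjugate of $A$.

A partition $\Delta$ of the features ties the parameters, and $\Theta_\Delta$ is the set of $\theta$ that are constant on its cells. Let $T(x)\in\mathbb R^{|\Delta|}$ list the sums of the features over these cells. For $\theta\in\Theta_\Delta$ with cell values $\bar\theta$, we have $\langle\Phi(x),\theta\rangle=\langle T(x),\bar\theta\rangle$.

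The *lifting group* consists of the pairs $(\pi,\gamma)$ of permutations of variables and features such that $\gamma$ maps each cell of $\Delta$ to itself and $\phi_i(x\circ\pi)=\phi_{\gamma(i)}(x)$ for all $i$ and $x$.

For a partition $\varphi$ of the features, let $\mathcal M_\varphi$ be the set of $\mu\in\mathcal M$ that are constant on its cells. We call $\varphi$ a *lifting partition* if, for all $\theta\in\Theta_\Delta$,
$$\sup_{\mu\in\mathcal M}\ \langle\theta,\mu\rangle-A^*(\mu)=\sup_{\mu\in\mathcal M_\varphi}\ \langle\theta,\mu\rangle-A^*(\mu).\tag{1}$$
The left side has the unique maximizer $\mathbf m(\theta)$ [17]. The objective is upper semicontinuous and $\mathcal M_\varphi$ is compact, so (1) holds exactly when $\mathbf m(\theta)\in\mathcal M_\varphi$. Hence the lifting partitions are precisely the refinements of the partition $\varphi^*$ defined by
$$i\sim j\iff \mathbf m_i(\theta)=\mathbf m_j(\theta)\ \text{ for all }\theta\in\Theta_\Delta .$$
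In these terms, [4, Theorem 4] says that the orbit partition refines $\varphi^*$.

## 3 Decks of an Exponential Family

### 3.1 Reduced Families and Decks

Fix a partition of $\mathcal V$ into *sorts*, each mapped to itself by the lifting group. The one-cell partition and the variable orbits both qualify. A *context set* is a union of sorts.

Given a partial assignment $y\in\mathcal X^W$, we call the variables outside $W$ *free*. For an assignment $x$ to them, put $T_y(x)=T(y,x)$. The reduced family has partition function $Z_y(\theta)=\sum_x\exp\langle T_y(x),\bar\theta\rangle$.

**Definition 1.** Partial assignments $y\in\mathcal X^W$ and $y'\in\mathcal X^{W'}$ are *isomorphic* if there is a sort-preserving bijection $\pi:\mathcal V\setminus W'\to\mathcal V\setminus W$ with $T_{y'}(x\circ\pi)=T_y(x)$ for all $x$. We write $[y]$ for the isomorphism class of $y$.

**Definition 2.** (Deck) For a context set $U$, the *deck* of feature $i$ is the formal linear combination of classes
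$$D_U(i)=\sum_{y\in\mathcal X^{U\cup S_i}}\phi_i(y)\,[y].$$
The *deck partition* $\varphi_U$ puts two features in one cell iff their decks are equal.

The name is borrowed from graph reconstruction.

**Example 1.** Take binary variables with sorts $\{z\},\{a,b\},\{c,d\}$. Tie the features $a,b$, and separately tie $ac$, $zbd$, $(1-z)bc$. The lifting group is trivial. Under $z=0$, exchanging $a$ with $b$ preserves $T$. Under $z=1$, exchanging $a$ with $b$ and $c$ with $d$ preserves $T$. The features $a$ and $b$ therefore have the same deck for $U=\{z\}$.

### 3.2 Table Models

**Definition 3.** A *table model* consists of variables partitioned into sorts and a list of *templates*. A template $c$ specifies a sort for each of its $r_c$ argument positions, and a multiset $R_c$ of tuples of variables of those sorts. A tuple may repeat a variable. Each sort has its own unary template, which lists its variables once each. The features are $\mathbb I\{x_f=t\}$ for $f\in R_c$ and $t\in\mathcal X^{r_c}$. Two features are tied iff they share $c$ and $t$.

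Each template thus carries one arbitrary table of log-potentials, shared by all its tuples. The part of $T(x)$ belonging to $c$ is the multiset $x(R_c)$ of value tuples. The unary templates ensure that the lifting group preserves sorts. To *tag* a variable is to add a unary template containing that variable alone.

## 4 Detecting Equal Decks via Graph Isomorphism

**Theorem 1.** *Let the features be given by rational tables, and let $s$ be the input size. Then $\varphi_U$ can be computed in time $q^{|U|}\exp((\log s)^{O(1)})$.*

*Proof.* The functions $\mathbb I\{x_B=t\}$, with $B$ a set of free variables and $t\in\{1,\dots,q-1\}^B$, form a basis of the functions of the free variables. Expand $T_y$ in this basis. Only subsets of scopes occur, so the expansion takes polynomial time.

Build a graph with one vertex per free variable, coloured by its sort. For each pair $(B,t)$ with nonzero coefficient vector, add a vertex coloured by that vector, and join it to each $v\in B$ by an edge coloured $t_v$. Since the expansion is unique, two partial assignments are isomorphic iff their graphs are.

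At most $q^{|U|}s$ partial assignments occur in the decks. A canonical form of each graph can be computed in quasipolynomial time [3]. Sorting these forms gives the decks and their partition. ∎

## 5 Lifted Variational Inference with Decks

### 5.1 Lifting Partition

**Theorem 2.** *For every family as in Section 2:*

1. *$\varphi_U$ is a lifting partition for every context set $U$.*
2. *The orbit partition refines $\varphi_\emptyset$, and $\varphi_U$ refines $\varphi_{U'}$ whenever $U\subseteq U'$.*
3. *$\varphi_{\mathcal V}=\varphi^*$.*

*Proof.* (1) The function $Z_y$ depends only on $[y]$, and
$$e^{A(\theta)}\,\mathbf m_i(\theta)=\sum_{y\in\mathcal X^{U\cup S_i}}\phi_i(y)Z_y(\theta).\tag{2}$$
Equal decks therefore give equal expectations.

(2) Let $(\pi,\gamma)$ be in the lifting group. Then $T(x\circ\pi)=T(x)$ and $S_{\gamma(i)}=\pi(S_i)$. The map $y\mapsto y\circ\pi$ is a bijection from $\mathcal X^{S_{\gamma(i)}}$ to $\mathcal X^{S_i}$. It satisfies $[y\circ\pi]=[y]$ and $\phi_i(y\circ\pi)=\phi_{\gamma(i)}(y)$, so $D_\emptyset(i)=D_\emptyset(\gamma(i))$.

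Next, send $[y]$ to the sum of $[y']$ over all extensions $y'$ of $y$ to the free variables in $U'$. An isomorphism preserves sorts, so it preserves membership in $U'$ and matches these extensions. The map is therefore well defined. Its linear extension sends $D_U(i)$ to $D_{U'}(i)$.

(3) The class of a full assignment $x$ is just the value $T(x)$. The functions $\bar\theta\mapsto\exp\langle\tau,\bar\theta\rangle$ are linearly independent for distinct $\tau$. By (2) with $U=\mathcal V$, equal expectations imply equal decks. ∎

*Remark.* The same partitions lift exact MAP inference, because $\mathbf m(\beta\theta)\in\mathcal M_{\varphi_U}$ and $\langle\theta,\mathbf m(\beta\theta)\rangle\to\max_x\langle\theta,\Phi(x)\rangle$ as $\beta\to\infty$. Equation (2) also shows that every linear relation among decks is a linear constraint on $\mathbf m(\Theta_\Delta)$.

### 5.2 Characterization of $\varphi^*$

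Part 3 of Theorem 2 reaches the optimum by enumerating every configuration. Our main theorem says how much of this enumeration is needed. Call a sort *large* if it has more than $q$ variables.

**Theorem 3.** *In a table model, $\varphi_U=\varphi^*$ for every context set $U$ that contains all large sorts. In particular, if $k$ variables lie in large sorts, the coarsest lifting partition can be computed in time $q^k\exp((\log s)^{O(1)})$.*

*Proof.* Suppose features $i$ and $j$ have the same expectation throughout $\Theta_\Delta$. We show that $D_U(i)=D_U(j)$. A feature that is not identically zero has positive expectation, so we may assume that both are nonzero.

Let $Y_i$ be the set of $y\in\mathcal X^{U\cup S_i}$ with $\phi_i(y)=1$. With one indeterminate $w_{c,t}$ per cell of $\Delta$, define
$$p_y=\sum_x w^{T_y(x)},\qquad p_i=\sum_{y\in Y_i}p_y .$$
By (2), $p_i=p_j$ as polynomials.

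Let $K_y$ be the list of multisets obtained from the $R_c$ by replacing each assigned variable with its value. Write $K_y\cong K_{y'}$ if a sort-preserving bijection of the free variables, leaving values unchanged, carries one list to the other. This implies $[y]=[y']$ and $p_y=p_{y'}$.

*Step 1: the forced values agree.* Let $P_i$ be the set of pairs $(\sigma,a)$ such that $\sigma$ is a sort outside $U$ and $\phi_i$ forces some variable of $\sigma$ to equal $a$. Write $w_{\sigma,a}$ for the corresponding indeterminate of the sort's unary template.

If $(\sigma,a)\in P_i$, then $w_{\sigma,a}$ divides every monomial of $p_i$. Otherwise, giving all free variables of $\sigma$ a value other than $a$ produces a monomial without it. So $p_i$ determines $P_i$, and $P_i=P_j=:P$.

*Step 2: the numbers of free variables agree.* Call a completion $x$ of $y\in Y_i\cup Y_j$ *rainbow* if the free variables of each sort $\sigma$ receive distinct values $a$, all with $(\sigma,a)\notin P$.

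Every such $y$ has a rainbow completion. Indeed, suppose $\sigma$ lies outside $U$ and occurs in $\ell$ pairs of $P$. Then at least $\ell$ of its variables are assigned, so at most $q-\ell$ are free.

Define the *width* of a monomial as the number of distinct $w_{\sigma,a}$ dividing it, with $\sigma$ outside $U$. Put $n_i=|\mathcal V\setminus(U\cup S_i)|$. A completion of $y\in Y_i$ gives width at most $|P|+n_i$, with equality iff it is rainbow. Comparing the largest widths in $p_i$ and $p_j$ gives $n_i=n_j$.

*Step 3: a rainbow monomial determines $K_y$.* Let $x$ be a rainbow completion of $y$. Suppose that $T_{y'}(x')=T_y(x)$ for some $y'\in Y_i\cup Y_j$. By Step 2, $x'$ is rainbow too.

The unary templates show that $x$ and $x'$ use the same set of values on the free variables of each sort. Match free variables that have the same sort and value.

Every argument position has a known sort. Within that sort, a value is either taken only by assigned variables or identifies exactly one free variable. Thus the equality of the multisets of value tuples says that our matching carries $K_y$ to $K_{y'}$.

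*Step 4: compare coefficients.* Fix $y\in Y_i\cup Y_j$ and a rainbow monomial of $p_y$, with coefficient $\kappa>0$. For $y'\in Y_i\cup Y_j$, its coefficient in $p_{y'}$ is $\kappa$ if $K_{y'}\cong K_y$, and zero otherwise. Since $p_i=p_j$,
$$|\{y'\in Y_i:K_{y'}\cong K_y\}|=|\{y'\in Y_j:K_{y'}\cong K_y\}|.$$
This holds for every $y$, so the decks are equal. Theorem 2 gives the reverse implication, and Theorem 1 gives the running time. ∎

Without large sorts, we obtain a converse to the theorem of [4].

**Corollary 1.** *If a table model has no large sort, two variables $v,v'$ of the same sort have equal marginals for all $\theta\in\Theta_\Delta$ iff they lie in the same orbit of the lifting group.*

*Proof.* Suppose the marginals are equal. The preceding proof with $U=\emptyset$ gives $K_{v=0}\cong K_{v'=0}$. The only value appearing in these lists stands for $v$ and $v'$, respectively. Extending the bijection by $v\mapsto v'$ gives a permutation that preserves every $R_c$, and hence an element of the lifting group. The converse is Theorem 2. ∎

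## 6 Beyond Orbits: Models with Large Sorts

### 6.1 Chains

Start with a table model on variables called *terminals*, and let $T^0$ be its statistic. A *link* is a pair $(M^0,M^1)$ of multisets of terminal tuples, all with the same sequence of sorts.

Given links $(M_j^0,M_j^1)$ for $j=1,\dots,L$, attach a *chain* as follows. Add sorts $\{s_j^0,s_j^1\}$ for $j=0,\dots,L$, called *layers*, and tag $s_0^0$. For each $j\ge1$, add a template with the tuples
$$(s_{j-1}^\alpha,\ s_j^\beta,\ f),\qquad \alpha,\beta\in\{0,1\},\quad f\in M_j^{\alpha\oplus\beta}.$$
The *end features* are $\phi^\alpha=\mathbb I\{x_{s_L^\alpha}=0\}$ for $\alpha=0,1$.

Below, $e_E$ denotes a formal basis vector indexed by $E$. Put $E\wedge E'=e_E\otimes e_{E'}-e_{E'}\otimes e_E$, which vanishes iff $E=E'$.

**Lemma 1.** *The end features lie in one cell of $\varphi^*$ iff*
$$\sum_z e_{T^0(z)}\otimes\bigotimes_{j=1}^L\big(z(M_j^0)\wedge z(M_j^1)\big)=0,\tag{3}$$
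*where $z$ ranges over all assignments to the terminals.*

*Proof.* By Theorem 2(3), the condition on the end features is
$$\sum_x(\phi^0(x)-\phi^1(x))\,e_{T(x)}=0 .$$

Consider a configuration in which some layer has two equal values, and let $j$ be the first such layer. Exchange the two values in every layer $k\ge j$. Layers up to $j$ are unchanged. Every later link has both its layers exchanged, which preserves $\alpha\oplus\beta$. This involution preserves $T$ and exchanges the end features, so these configurations contribute zero.

In any other configuration, layer $j$ has values $a_j<b_j$. Put $o_j=0$ if $s_j^0$ has value $a_j$, and $o_j=1$ otherwise. Let $d_j=o_{j-1}\oplus o_j$. The statistic $T(x)$ determines, and is determined by,
$$T^0(z),\qquad (a_j,b_j)_{j\ge0},\qquad o_0,\qquad \big(z(M_j^{d_j}),\,z(M_j^{1-d_j})\big)_{j\ge1}.$$
The difference $\phi^0-\phi^1$ equals $(-1)^{o_0+d_1+\dots+d_L}$ if $a_L=0$, and is zero otherwise.

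Fix the pairs $(a_j,b_j)$ with $a_L=0$, and fix $o_0$. Summing over $z$ and the independent bits $d_j$ gives the left side of (3), up to sign. Different choices of the fixed data involve disjoint sets of basis vectors, which proves the lemma. ∎

### 6.2 Sharpness of the Threshold

The *pigeonhole chain* has one sort of $q+1$ terminals, each tagged. It has $L=\binom{q+1}2$ links $(\{z_j^0\},\{z_j^1\})$, one for each unordered pair of terminals.

**Theorem 4.** *For every $q\ge2$, the pigeonhole chain has exactly one large sort, of size $q+1$. If $U$ omits this sort, then $\varphi_U\ne\varphi^*$.*

*Proof.* Every assignment gives two terminals the same value. Every term of (3) therefore vanishes, and the end features share a cell of $\varphi^*$.

By Theorem 2(2), it suffices to separate their decks when $U$ consists of all the layers. Let $y(s_j^\alpha)=\alpha$ for all $j,\alpha$, and let $y'\in\mathcal X^U$ be isomorphic to $y$. The tags force the isomorphism to fix every terminal, so $T_{y'}=T_y$. Thus $y'$ has values $\{0,1\}$ in each layer, and it agrees with $y$ on layer $0$.

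Suppose that $y'$ first disagrees with $y$ on layer $j$. Entry $(0,0,0)$ of link $j$ is then $\mathbb I\{x_{z_j^0}=0\}$ under $y$ and $\mathbb I\{x_{z_j^1}=0\}$ under $y'$. These functions differ, so $y'=y$. Hence $[y]$ occurs in the deck of $\phi^0$ and not in that of $\phi^1$. ∎

### 6.3 Constant Dimension without Automorphisms

**Theorem 5.** *For all $q\ge2$ and $N\ge2$, there is a pairwise table model with $m=\Theta(q^4N^2)$ features and treewidth at least $N-1$ such that:*

1. *its lifting group is trivial, and colour refinement separates all its variables;*
2. *$|\varphi_U|=O(q^4)$ for a context set $U$ of $q+1$ variables.*

*Proof.* Add a sort $\{u_1,\dots,u_N\}$ to the tagged terminals. For each ordered pair $e=(k,l)$ with $k\ne l$, attach a copy of the pigeonhole chain, with variables $s_{e,j}^\alpha$. All copies share the terminals, the sorts and the templates, including the template that marks $s_{e,0}^0$.

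Put $\varepsilon_e=1$ if $l=k+1$, and $\varepsilon_e=0$ otherwise. Add one more template with the *end tuples* $(s_{e,L}^{\varepsilon_e},u_k,u_l)$.

To make the model pairwise, replace each ternary tuple $f$ of a template $c$ by a new variable $h_f$, in a new sort belonging to $c$. Add the pairs $(h_f,f_p)$ to binary templates $(c,p)$ for $p=1,2,3$. The resulting graph contains a subdivision of $K_N$, which gives the treewidth bound.

(1) Run colour refinement with vertex and edge colours given by the templates. The superscripts in layer $0$ are distinguished initially. Suppose those in layer $j-1$ are distinguished. A variable $h_f$ of link $j$ then sees $\alpha$ from that layer and $\alpha\oplus\beta$ from its tagged terminal. It therefore distinguishes the superscripts $\beta$ in layer $j$.

Consequently the variable of each end tuple detects $\varepsilon_e$. The pairs with $\varepsilon_e=1$ form a directed path, so all the $u_k$ receive different colours. These colours identify $e$ and propagate through copy $e$. Every variable ends with its own colour.

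For $(\pi,\gamma)$ in the lifting group, $\pi$ preserves the sorts and the tuples of every template. It thus preserves these colours and is the identity. The features within a cell of $\Delta$ are distinct functions, so $\gamma$ is the identity too.

(2) Let $U$ be the terminal sort and fix $z\in\mathcal X^U$. Choose a link $j$ whose two terminals have the same value. Work first with the ternary tuples, with terminals replaced by their values. Exchanging the two variables in all layers $j,\dots,L$ of one copy preserves every tuple multiset, except that it flips the superscript in that copy's end tuple.

Given a permutation $\rho$ of the $u_k$, move each copy $e$ to copy $\rho(e)$, and apply this exchange exactly when $\varepsilon_e\ne\varepsilon_{\rho(e)}$. Move the variables $h_f$ with their tuples. The resulting permutation preserves $T_z$. If $\varepsilon_e=\varepsilon_{\rho(e)}$, it sends every variable of copy $e$ to the corresponding variable of copy $\rho(e)$.

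Any ordered pair can be sent to any other by some $\rho$. So corresponding features in two copies with the same $\varepsilon$ make equal contributions to their decks, for each $z$. The same holds for corresponding unary features of the $u_k$.

Each copy has $O(q^2)$ tuples with at most $q^2$ features each, and there are two values of $\varepsilon$. The remaining features contribute $O(q^2)$ cells. ∎

For $q=2$, the orbit theorem leaves all $\Theta(N^2)$ variational variables in place, whereas eight contexts reduce their number to a constant.

## 7 Complexity of the Coarsest Lifting Partition

The class $\mathsf{C_=P}$ consists of the zero sets of $\mathsf{GapP}$ functions, which are differences of two $\#\mathsf P$ functions [7]. It contains $\mathsf{coNP}$. Its standard complete problem asks whether a Boolean circuit accepts exactly half of its inputs.

**Theorem 6.** *Fix $q\ge2$, $b\ge1$ and $r\ge5$. Consider table models with arity at most $r$ and sorts of size at most $b$. Deciding whether two features share a cell of $\varphi^*$ is in $\mathsf P$ if $b\le q$, and is $\mathsf{C_=P}$-complete if $b>q$.*

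*Proof.* *The case $b\le q$.* By the proof of Theorem 3 with $U=\emptyset$, two nonzero features share a cell iff their lists $K_y$ are isomorphic. Encode a list as a graph with one vertex per free variable and one per distinct tuple. Colour variables by sort, and tuples by template, multiplicity and the values they contain. Join each tuple to its variables through vertices coloured by template and argument position. Colour classes have size at most $b^r$, and isomorphism with bounded colour classes is in $\mathsf P$ [8].

*Membership in $\mathsf{C_=P}$.* Put $g=\phi_i-\phi_j$. The $\mathsf{GapP}$ function
$$\sum_{x,x':\,T(x)=T(x')}g(x)g(x')=\sum_\tau\Big(\sum_{x:\,T(x)=\tau}g(x)\Big)^2$$
vanishes iff $D_{\mathcal V}(i)=D_{\mathcal V}(j)$.

*An intermediate problem.* Define $\chi:\mathbb Z_3\to\mathbb Z$ by $\chi(0)=0$, $\chi(1)=1$ and $\chi(2)=-1$. Given a set $B$ and a list of triples $(u,v,\delta)$, with distinct $u,v\in B$ and $\delta\in\mathbb Z_3$, put
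$$\Gamma=\sum_{p\in\mathbb Z_3^B}\ \prod_{(u,v,\delta)}\chi(p_v-p_u-\delta).$$
We first show that testing $\Gamma=0$ is $\mathsf{C_=P}$-hard.

Listing a triple twice imposes the constraint $p_v-p_u\ne\delta$. By translation invariance we may fix $p_o=0$ for one element $o$, at the cost of a factor $3$. Given a circuit of NAND gates, introduce an element for each input and gate, constrained to $\{1,2\}$. Read $1$ as false and $2$ as true. Add an element $F$ constrained to equal $1$.

For three such elements $u,v,w$, add a new element that is forbidden the values $p_u$, $p_v+1$ and $p_w+2$. These three values are never all equal. They are all distinct iff $p_u+p_v+p_w=0$ in $\mathbb Z_3$, that is, iff $p_u=p_v=p_w$. The new element therefore has exactly one permitted value if $p_u,p_v,p_w$ are not all equal, and none otherwise.

Imposing this condition on $(w,u,F)$, $(w,v,F)$ and $(w,u,v)$ enforces $w=\operatorname{NAND}(u,v)$. Finally, list $(o,\text{output},0)$ once. Then $\Gamma$ is three times the number of rejected inputs minus three times the number of accepted inputs. Every element of $B$ occurs in some triple.

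*Reduction to table models.* For each $u\in B$, create a sort of $q+1$ terminals. It has three *main* terminals $z_{u,a}$, for $a\in\mathbb Z_3$, and $q-2$ tagged *extra* terminals. Attach a chain with the following links.

- (i) For each two extras $c,c'$ of one sort, use $(\{c\},\{c'\})$.
- (ii) For each extra $c$ of sort $u$, use the following link. The multiset $M^\epsilon$ consists of the three cyclic shifts of $(z_{u,0},z_{u,1},z_{u,2})$, each with a subset of its entries replaced by $c$, over all subsets of parity $\epsilon$.
- (iii) For each listed $(u,v,\delta)$, use $M^0=\{(z_{u,a},z_{v,a+\delta+1})\}_{a\in\mathbb Z_3}$ and $M^1=\{(z_{u,a},z_{v,a+\delta-1})\}_{a\in\mathbb Z_3}$.

The model has arity at most $5$ and sorts of size at most $q+1$. We evaluate (3).

A link of type (i) gives zero iff its two extras have the same value. A link of type (ii) gives zero if $c$ has the value of a main terminal, since toggling the replacement of that entry matches $z(M^0)$ with $z(M^1)$. Otherwise it is nonzero, since only $z(M^1)$ contains the constant triple with the value of $c$. A link of type (iii) gives zero if the main terminals of either sort all have the same value.

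Thus, in a nonzero term, the extras of each sort use $q-2$ distinct values, and its main terminals use both remaining values. One of these is a *majority* value. The other is a *minority* value, occurring at a single position $p_u\in\mathbb Z_3$.

The statistic $T^0(z)$ records exactly the values of the extras and the majority and minority values. Fix one such value of $T^0$; at least one exists. The assignments $z$ producing it correspond bijectively to $p\in\mathbb Z_3^B$.

Links of types (i) and (ii) contribute nonzero factors independent of $p$, because changing $p_u$ shifts the main values cyclically. For type (iii), the multiset of values of $\{(z_{u,a},z_{v,a+k})\}_a$ is a fixed multiset $E$ if $p_v-p_u=k$, and another fixed multiset $E'$ otherwise. Only $E$ contains the pair of minority values, so $E\ne E'$. This link contributes
$$\chi(p_v-p_u-\delta)\,(E\wedge E').$$

The coefficient of each such $e_{T^0}$ in (3) is therefore $\Gamma$ times a nonzero tensor. By Lemma 1, the end features share a cell of $\varphi^*$ iff $\Gamma=0$. ∎

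*Remark.* Two consequences follow when $b>q$. First, unless $\mathsf{NP}=\mathsf{coNP}$, no notion of symmetry with short, efficiently checkable witnesses explains all equalities of marginals.

Second, a formula $\psi$ is unsatisfiable iff $x_0\vee\psi$, with a new input $x_0$, accepts exactly half of its inputs. For fixed $q$, our reduction places a linear number of variables in large sorts. Under the exponential time hypothesis, which by sparsification applies to formulas of linear size [10], the factor $q^k$ in Theorem 3 cannot be replaced by $2^{o(k)}$.

## 8 Conclusion

Decks strengthen the orbit theorem of [4] for exponential families on finite state spaces with uniform base density, and they lead to the coarsest lifting partition. For table models, it suffices to condition on the sorts with more variables than states. One sort just above this size can create new equalities of marginals, and many such sorts make these equalities $\mathsf{C_=P}$-complete to detect. Our results concern exact inference, and we do not claim that deck partitions lift the relaxations studied in [4]. For restricted potentials, such as Potts tables or fixed logical formulas, Theorem 2 still applies, but it remains open which context sets suffice for optimality.
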